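# Distributionally robust conditional prediction with Wasserstein ball: the losses whose robust cost is determined by the nominal cost

Claude

*Autonomous unpublished manuscript*

**Public summary**

- Among coercive losses of growth order at most $p$, we find all those whose optimal $p$-Wasserstein robust cost is a function of the optimal nominal cost. The classification holds for $1<p<\infty$ when the norm is smooth or the loss is convex.
- For these losses, the robust value and all robust predictions are explicit in terms of their nominal counterparts, in every response dimension.
- The class contains multivariate quantile losses and a family of strictly convex asymmetric deformations of the check loss.

**Abstract:** Cheng and Xie reduced $p$-Wasserstein robust prediction of a scalar conditional quantile to a two-variable program. Zhang, Mao and Wang gave a closed form and showed that, among convex scalar losses, only check losses have an additive robustness premium. We allow vector responses and an arbitrary relation between the robust and nominal costs. Let $1<p<\infty$ and $q=p/(p-1)$. Let $\ell$ be a continuous coercive loss on $\mathbb R^m$ of growth order at most $p$, and suppose that the transport norm is smooth or that $\ell$ is convex. We prove that the optimal robust cost at a single radius is a function of the optimal empirical cost if and only if $\ell$ is a convex solution of $\|\nabla\ell\|_*^q/q=\gamma\ell+\langle a,\nabla\ell\rangle+c$ for some constants $\gamma\ge0$, $a$ and $c$. In that case, we compute the robust value at every radius and show that the robust solutions are explicit translates of the nominal ones. For convex losses, the same equation characterizes when robustifying the residuals never changes the regression slopes. We also represent all solutions of the equation and list them in dimension one.

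**Keywords:** distributionally robust optimization; Wasserstein metric; conditional quantile prediction; multivariate quantile; Hamilton–Jacobi equation

**2020 Mathematics Subject Classification:** 90C17; 62G08; 35F21

## 1 Introduction

Quantile regression, due to Koenker and Bassett [1], predicts a response by minimizing the expected check loss $\rho_\alpha(u)=\max\{\alpha u,(\alpha-1)u\}$, where $\alpha\in(0,1)$. With few observations, the empirical version of this expectation can be misleading. Wasserstein distributionally robust optimization (DRO) replaces it by the largest expectation over a ball of distributions [2–4]. For fixed designs, Qi et al. [5] proposed fitting a regression first and then placing a 1-Wasserstein ball around the residuals. Cheng and Xie [6] treated balls of order $p>1$. Their main theorem rewrites the robust problem as a minimization over the intercept and one multiplier.

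Sharper results are known for particular losses. Lee et al. [7] obtained explicit order quantities for the closely related Wasserstein newsvendor problem. The work closest to ours is that of Zhang et al. [8]. They proved that the optimal robust check loss equals the nominal one plus a constant times the radius, and that the intercept moves by an explicit amount. They also proved that, for $p>1$, check losses are the only convex losses on $\mathbb R$ with such an additive identity for all radii and distributions, up to scaling and translation.

A second kind of identity, additive after taking $p$th roots, was found by Blanchet et al. [9] for least squares. Wu et al. [10] determined the $p$th powers of convex Lipschitz scalar functions that satisfy it when no intercept is optimized. Chu et al. [11] gave sufficient conditions on general spaces. For general smooth losses, Bartl et al. [12] showed that the first-order effect of a small radius is an $L^q$ norm of the gradient.

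In both kinds of exact identity, the data affect the robust cost only through the nominal cost. We take this property as the only hypothesis and determine the losses that have it. We work with continuous coercive losses of growth order at most $p$, under a smooth norm or with a convex loss. In this setting, Theorem 1 contains the main theorem of Ref. [6] and goes beyond Ref. [8] in three ways.

1. The response may have any dimension. We obtain closed forms for joint upper prediction bounds under every norm and every $p\in(1,\infty)$, and for the geometric quantiles of Chaudhuri [13] under the Euclidean norm with $p=2$.
2. The relation between the two costs is not prescribed. We prove that it must be of one of the two kinds above, up to an additive constant in the loss. Optimizing the intercept yields a further family of solvable asymmetric losses, which is absent from the classifications in Refs. [8, 10] even in dimension one.
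3. The necessity part uses one radius and empirical distributions only. For smooth norms, and hence for all scalar responses, convexity of the loss is a conclusion.

Section 2 sets up the problem. Section 3 proves the characterization and the closed form. Section 4 derives a finite-sample guarantee for quantile-type losses. Section 5 describes the solvable losses explicitly, and Section 6 concludes.

## 2 Problem formulation

### 2.1 Wasserstein distance

Fix $p\in(1,\infty)$, $q=p/(p-1)$, and a norm $\|\cdot\|$ on $\mathbb R^m$ with dual norm $\|\cdot\|_*$. The functions
$$L(u)=\|u\|^p/p,\qquad H(z)=\|z\|_*^q/q$$
are convex conjugates. Let $\mathcal P_p$ be the set of distributions on $\mathbb R^m$ with finite $p$th moment. An *empirical distribution* is any $N^{-1}\sum_{i=1}^N\delta_{e_i}$ with $N\ge1$.

**Definition 1.** For $P,Q\in\mathcal P_p$, the distance $W_p(P,Q)$ is the infimum of $(\mathbb E\|Y-Y'\|^p)^{1/p}$ over all couplings of $Y\sim P$ and $Y'\sim Q$. The Wasserstein ball is $\mathbb B_r(P)=\{Q\in\mathcal P_p:W_p(P,Q)\le r\}$.

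Empirical distributions are dense in $(\mathcal P_p,W_p)$. Convergence in $W_p$ is equivalent to convergence of the expectations of all continuous functions of growth order at most $p$ [14, Chapter 6].

### 2.2 Conditional prediction with model uncertainty

Consider the fixed-design model
$$y_i=X_i\beta+\varepsilon_i\in\mathbb R^m,\qquad i=1,\dots,N, \tag{1}$$
where the $m\times d$ matrices $X_i$ are deterministic. For a candidate slope $\tilde\beta$, let $\hat P_{\tilde\beta}$ be the empirical distribution of the residuals $y_i-X_i\tilde\beta$. The prediction at $X_0$ is $X_0\tilde\beta+s$, and its error is measured by a loss $\ell$.

**Assumption 1.** The loss $\ell:\mathbb R^m\to[0,\infty)$ is continuous, $\min\ell=0$, $\ell(u)\to\infty$ as $\|u\|\to\infty$, and $\ell(u)\le C(1+\|u\|^p)$ for some $C$.

Assumption 1 is in force throughout. The condition $\min\ell=0$ is a normalization, and the growth bound keeps the robust cost finite. The next assumption is used only for the necessity part of Theorem 1.

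**Assumption 2.** The norm is differentiable away from the origin, or $\ell$ is convex.

For $P\in\mathcal P_p$ and $r\ge0$, put
$$R_P(s)=\mathbb E_P\,\ell(Y-s),\qquad J_r(s;P)=\sup_{Q\in\mathbb B_r(P)}R_Q(s),\qquad V_r(P)=\inf_{s\in\mathbb R^m}J_r(s;P). \tag{2}$$
Let $S_r(P)$ be the set of minimizers of $J_r(\cdot\,;P)$. Thus $V_0$ and $S_0$ describe the nominal problem. The problem of Ref. [6] is the case $m=1$, $\ell=\rho_\alpha$ and $P=\hat P_{\hat\beta}$, where $\hat\beta$ is the ordinary least squares (OLS) estimator.

### 2.3 Duality and the Hopf–Lax operator

For $t>0$, let
$$\lambda_t=\frac1{p\,t^{p-1}},\qquad T_tf(y)=\sup_u\{f(y+u)-\lambda_t\|u\|^p\}=\sup_w\{f(y+tw)-tL(w)\}.$$
The strong duality theorem of Refs. [3, 4] takes the following form. The zero multiplier is omitted because $\ell$ is unbounded.

**Lemma 1.** For $r>0$, $P\in\mathcal P_p$ and $s\in\mathbb R^m$,
$$J_r(s;P)=\inf_{t>0}\{\lambda_tr^p+\mathbb E_P\,T_t\ell(Y-s)\}.$$

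The operator $T_t$ is the classical Hopf–Lax operator [15]. It is monotone in $f$ and in $t$, and $T_tf\ge f$. Convexity and homogeneity of $L$ give, for $A>0$,
$$T_{t'}T_t=T_{t+t'},\qquad T_t\big[Af(\cdot+\xi)+b\big]=A\,(T_{tA^{q-1}}f)(\cdot+\xi)+b. \tag{3}$$
If $\ell$ is convex with conjugate $\ell^*$, interchanging two suprema gives Hopf's formula
$$T_t\ell(y)=\sup_z\{\langle z,y\rangle-\ell^*(z)+tH(z)\}. \tag{4}$$
A related conjugate formula is used for DRO in Ref. [16].

**Lemma 2.** Suppose that $T_t\ell\ge A\ell(\cdot+\xi)+b$, where $A\ge1$ and $b\ge0$. Then, for $n\ge1$,
$$T_{t_n}\ell\ge A^n\ell(\cdot+n\xi)+b\sum_{k=0}^{n-1}A^k,\qquad t_n=t\sum_{k=0}^{n-1}A^{-k(q-1)}. \tag{5}$$
If the hypothesis is an equality, so is (5). If, in addition, $A>1$, then $T_{t'}\ell$ is finite everywhere for $t'<t^*$ and identically $+\infty$ for $t'>t^*$, where $t^*=t/(1-A^{1-q})$.

**Proof.** Apply $T_{tA^{-n(q-1)}}$ to (5) and use (3). This proves the first two claims by induction.

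In the last case, $t_n\uparrow t^*$, which gives finiteness below $t^*$. If $\ell(y)>0$, then $A^n\ell(y+n\xi)\to\infty$, whether or not $\xi=0$. Hence $T_{t^*}\ell(y)=\infty$, and $T_{t'-t^*}T_{t^*}\ell\equiv\infty$ for $t'>t^*$. ∎

## 3 Tractable reformulation

**Theorem 1.** Under Assumptions 1 and 2, the following statements are equivalent.

(i) There are a radius $r>0$ and a function $F$ such that $V_r(P)=F(V_0(P))$ for every empirical distribution $P$.

(ii) The loss $\ell$ is convex, and there are $\gamma\ge0$, $a\in\mathbb R^m$ and $c\ge0$ such that, wherever $\ell$ is differentiable,
$$H(\nabla\ell)=\gamma\ell+\langle a,\nabla\ell\rangle+c. \tag{6}$$

Suppose that (ii) holds. For any $r>0$ and $P\in\mathcal P_p$, put $v=V_0(P)$ and $\kappa=[q(\gamma v+c)]^{1/q}$. Then
$$V_r(P)=\begin{cases}v+\kappa r,&\gamma=0,\\[4pt] \left[\left(v+\dfrac c\gamma\right)^{1/p}+\dfrac{(q\gamma)^{1/q}}p\,r\right]^p-\dfrac c\gamma,&\gamma>0,\end{cases} \tag{7}$$
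and
$$S_r(P)=S_0(P)+\tau^*a,\qquad \tau^*=\begin{cases}r\kappa^{1-q},&\gamma=0,\\[4pt] \dfrac{p-1}\gamma\log\left(1+\dfrac{\gamma r\kappa^{1-q}}{p-1}\right),&\gamma>0.\end{cases} \tag{8}$$
The case $\kappa=0$ occurs only if $a=0$, and $\tau^*a$ is then read as $0$.

The proof rests on three lemmas. The first shows that $T_t$ only rescales and translates a solution of (6). The second shows that (i) forces this behavior at certain values of $t$. The third shows that this behavior forces convexity.

**Lemma 3.** Suppose that (ii) holds. For $\tau>0$, let $t(\tau)=\int_0^\tau e^{-\gamma(q-1)\theta}d\theta$ and $g(\tau)=\int_0^\tau e^{\gamma\theta}d\theta$. Then
$$T_{t(\tau)}\ell=e^{\gamma\tau}\ell(\cdot+\tau a)+c\,g(\tau). \tag{9}$$
Moreover, $c=0$ implies $a=0$ and $\gamma>0$.

**Proof.** Call $z$ a limiting gradient at $y$ if $z=\lim\nabla\ell(y_n)$ for some $y_n\to y$. Limiting gradients exist at every point and satisfy (6). Their closed convex hull is $\partial\ell(y)$ [17, Theorem 25.6]. Since $H$ is convex,
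$$H(z)-\langle a,z\rangle\le\gamma\ell(y)+c\qquad\text{for all }z\in\partial\ell(y). \tag{10}$$

*Upper bound.* Fix $y$ and $u$. Define a path $x$ on $[0,\tau]$ by
$$x(0)=y+\tau a,\qquad \dot x=w-a,\qquad w(\theta)=e^{-\gamma(q-1)(\tau-\theta)}\,u/t(\tau).$$
Then $x(\tau)=y+u$. The function $\ell\circ x$ is Lipschitz. By Young's inequality and (10), its right derivative satisfies
$$\max_{z\in\partial\ell(x)}\langle z,w-a\rangle\le L(w)+\gamma\ell(x)+c.$$
Integration gives
$$\ell(y+u)\le e^{\gamma\tau}\ell(y+\tau a)+cg(\tau)+\int_0^\tau e^{\gamma(\tau-\theta)}L(w(\theta))\,d\theta.$$
Because $(q-1)p=q$, the integral equals $\lambda_{t(\tau)}\|u\|^p$. This proves "$\le$" in (9).

*Lower bound.* Fix $y$ and $h>0$. Take a limiting gradient $z$ at $y+ha$, and choose $w$ with $\langle z,w\rangle-L(w)=H(z)$. Convexity gives
$$\begin{aligned}T_h\ell(y)&\ge\ell(y+hw)-hL(w)\\&\ge\ell(y+ha)+h[H(z)-\langle a,z\rangle]=(1+h\gamma)\ell(y+ha)+hc.\end{aligned}$$
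Let $0<\tau'<\tau$, and apply Lemma 2 with $h=\tau'/n$ and $n$ steps. As $n\to\infty$, the time in (5) tends to $t(\tau')<t(\tau)$. The right side of (5) tends to $e^{\gamma\tau'}\ell(\cdot+\tau'a)+cg(\tau')$, which is therefore at most $T_{t(\tau)}\ell$. Letting $\tau'\uparrow\tau$ proves (9).

Finally, let $c=0$ and $\ell(y_0)=0$. From $\ell\le T_{t(\tau)}\ell$ and (9), we get $\ell(y_0-\tau a)=0$ for all $\tau>0$. Coercivity gives $a=0$. Then $\gamma>0$, since $\ell$ is not constant. ∎

**Lemma 4.** Suppose that (i) holds. Then $F$ is continuous and concave on $[0,\infty)$. If $F$ is differentiable at $v>0$, then $A:=F'(v)\ge1$, and there are $t>0$, $\xi\in\mathbb R^m$ and $b\ge0$ with
$$T_t\ell=A\,\ell(\cdot+\xi)+b. \tag{11}$$

**Proof.** *Step 1: Extension to $\mathcal P_p$.* Let $P_n\to P$ in $W_p$. Then $R_{P_n}(s_n)\to R_P(s)$ whenever $s_n\to s$. By tightness and coercivity, minimizers of $R_{P_n}$ stay bounded. Hence $V_0(P_n)\to V_0(P)$, and all limit points of these minimizers lie in $S_0(P)$.

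By Lemma 1, $V_r(P)$ is a finite concave function of $r^p$, so it is continuous in $r>0$. Also $V_{r-\delta}(P)\le V_r(P_n)\le V_{r+\delta}(P)$ if $W_p(P_n,P)\le\delta<r$. Thus $V_r$ is $W_p$-continuous as well.

Fix a unit vector $e$, and put
$$P^\theta=\tfrac12(\delta_0+\delta_{\theta e}),\qquad \varphi(\theta)=V_0(P^\theta),\qquad\theta\ge0. \tag{12}$$
The function $\varphi$ is continuous, vanishes at $0$, and tends to infinity. If $v_n\to v$ in $[0,\infty)$, then $v_n=\varphi(\theta_n)$ for a bounded sequence $(\theta_n)$. Along each subsequence on which $\theta_n$ converges, $F(v_n)=V_r(P^{\theta_n})\to F(v)$. So $F$ is continuous, and by density $V_r=F\circ V_0$ on all of $\mathcal P_p$.

*Step 2: Concavity.* Choose $k_1,k_2$ at maximal Euclidean distance in the compact set $\{\ell=0\}$, and let $P_0=\frac12(\delta_{k_1}+\delta_{k_2})$. If $R_{P_0}(s)=0$, then $k_1-s$ and $k_2-s$ are zeros of $\ell$, so $\|k_1-k_2\pm s\|_2\le\|k_1-k_2\|_2$. The parallelogram law gives $s=0$. Hence $V_0(P_0)=0$ and $S_0(P_0)=\{0\}$.

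By Step 1, there are distributions $P_1\in\mathcal P_p$ with a dense set of atoms and arbitrarily large $V_0(P_1)$. After a translation, $0\in S_0(P_1)$. For $P_w=(1-w)P_0+wP_1$ with $0\le w<1$, we then have
$$V_0(P_w)=wV_0(P_1),\qquad S_0(P_w)=\{0\}.$$
By Lemma 1, $V_r(P_w)$ is concave in $w$, so $F$ is concave. Since $F(v)\ge v$ for all $v$, every slope of $F$ is at least $1$.

*Step 3: The identity (11).* Choose $P=P_w$ with $0<w<1$ and $V_0(P)=v$. The function
$$(\lambda,s)\mapsto\lambda r^p+\mathbb E_P\sup_u\{\ell(Y-s+u)-\lambda\|u\|^p\}$$
is lower semicontinuous on $[0,\infty)\times\mathbb R^m$ by Fatou's lemma. It is infinite at $\lambda=0$ and dominates the coercive function $\lambda r^p+R_P(s)$. It therefore attains its minimum at some $(\lambda_t,\xi)$. For $G=\lambda_tr^p+T_t\ell(\cdot-\xi)$, Lemma 1 gives
$$\mathbb E_PG=F(v),\qquad \mathbb E_QG\ge F(V_0(Q))\quad\text{for all }Q\in\mathcal P_p. \tag{13}$$

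Let $Q_\epsilon=(1-\epsilon)P+\epsilon\delta_y$. This is a distribution for small $\epsilon>0$, and also for small $\epsilon<0$ if $y$ is an atom of $P$. We differentiate $V_0(Q_\epsilon)$ by the usual envelope argument. If $s_\epsilon\in S_0(Q_\epsilon)$, then $s_\epsilon\to0$ by Step 1, and
$$(1-\epsilon)v+\epsilon\ell(y-s_\epsilon)\le V_0(Q_\epsilon)\le(1-\epsilon)v+\epsilon\ell(y).$$
Hence (13) yields
$$\epsilon[G(y)-F(v)]\ge\epsilon A[\ell(y)-v]+o(|\epsilon|).$$
Thus $G\ge F(v)+A(\ell-v)$ everywhere, with equality at the atoms of $P$. The atoms are dense and $G$ is lower semicontinuous, so equality holds everywhere. This is (11), with $b=\min T_t\ell\ge0$. ∎

The next proof adapts the classical observation that distance functions from receding points become affine. That observation underlies rigidity results for the eikonal equation; see Ref. [18].

**Lemma 5.** If the norm is differentiable away from the origin and (11) holds with $A\ge1$, then $\ell$ is convex.

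**Proof.** By the equality case of Lemma 2, there are functions $f_n$ such that
$$\ell(y)=\sup_w\{f_n(w)-\epsilon_nL(y-w)\}\quad\text{for all }y,\qquad\epsilon_n=A^{-n}t_n^{1-p}.$$
Here $\epsilon_n\to0$, because $t_n=nt$ if $A=1$ and $t_n\ge t$ otherwise. Fix $y$, choose $w_n$ that attains the supremum to within $1/n$, and let $x_n=y-w_n$. For every $u$,
$$\ell(y+u)-\ell(y)\ge-\epsilon_n[L(x_n+u)-L(x_n)]-1/n. \tag{14}$$
If $(x_n)$ has a bounded subsequence, then (14) gives $\ell(y+u)\ge\ell(y)$ for all $u$.

Otherwise, pass to a subsequence with $\|x_n\|\to\infty$ and $x_n/\|x_n\|\to e$. The function $L$ is convex and differentiable, hence $C^1$. By homogeneity,
$$L(x_n+u)-L(x_n)=\|x_n\|^{p-1}\big(\langle\nabla L(e),u\rangle+o(1)\big),\qquad\langle\nabla L(e),e\rangle=1.$$
Taking $u=-e$ in (14) shows that $\epsilon_n\|x_n\|^{p-1}$ is bounded. If $\mu$ is one of its limit points, then $\ell(y+u)\ge\ell(y)-\mu\langle\nabla L(e),u\rangle$ for all $u$.

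In both cases, $\ell$ has an affine minorant that touches it at $y$. Since $y$ is arbitrary, $\ell$ is convex. ∎

**Proof of Theorem 1.** *Statement (ii) implies (7), (8), and hence (i).* If $\gamma=0$, then $t(\tau)=\tau$ covers $(0,\infty)$. If $\gamma>0$, it covers $(0,t^*)$, where $t^*=(p-1)/\gamma$. In the latter case, Lemmas 2 and 3 show that $T_t\ell\equiv\infty$ for $t>t^*$. Also $T_t\ell\uparrow T_{t^*}\ell$ as $t\uparrow t^*$, so by monotone convergence the point $t^*$ can be omitted from Lemma 1. In both cases, (9) gives
$$J_r(s;P)=\inf_{\tau>0}\big\{\psi(\tau)+e^{\gamma\tau}[R_P(s-\tau a)-v]\big\},\qquad\psi(\tau)=v+\lambda_{t(\tau)}r^p+\frac{\kappa^q}qg(\tau). \tag{15}$$
Therefore $V_r(P)=\inf\psi$. With $D(\tau)=\int_0^\tau e^{\gamma(q-1)\theta}d\theta=e^{\gamma(q-1)\tau}t(\tau)$, we have
$$\psi'(\tau)=\frac{e^{\gamma\tau}}q\left[\kappa^q-\left(\frac r{D(\tau)}\right)^p\right].$$

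Let $\kappa>0$. Then $\psi$ decreases strictly up to the solution of $D(\tau)=r\kappa^{1-q}$, which is $\tau^*$, and increases strictly afterwards. For $\gamma=0$, we get $\psi(\tau^*)=v+\kappa r/p+\kappa r/q$. For $\gamma>0$, put
$$E=e^{\gamma(q-1)\tau^*}=1+\gamma(q-1)r\kappa^{1-q},\qquad \bar v=v+\frac c\gamma=\frac{\kappa^q}{q\gamma}.$$
Then
$$\psi(\tau^*)+c/\gamma=E^{p-1}(\bar v+\kappa r/p)=\bar vE^p=\big[\bar v^{1/p}+(q\gamma)^{1/q}r/p\big]^p.$$
This proves (7). If $s$ is optimal, a minimizing sequence in (15) must satisfy $\tau_n\to\tau^*$ and $R_P(s-\tau_na)\to v$. Hence $s-\tau^*a\in S_0(P)$. The converse is immediate from (15), so (8) holds.

If $\kappa=0$, then $c=0$, and Lemma 3 gives $a=0$ and $\gamma>0$. Hence $v=0$. Now $\inf\psi=\lambda_{t^*}r^p$, which agrees with (7). By (15), $J_r(s;P)\ge\inf\psi+R_P(s)$, with equality when $R_P(s)=0$. So $S_r(P)=S_0(P)$.

*Statement (i) implies (ii).* By Assumption 2 and Lemmas 4 and 5, $\ell$ is convex. We first show that $\inf F'=1$.

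Suppose not. Then $F(v)\ge Av$ for all $v$ and some $A>1$. Choose $\mu\in(0,1)$ with $\mu^{-p}<A$. In the notation of (12), let $Y\sim P^\theta$ and $s\in S_0(P^{\theta/\mu})$. For any perturbation $U$,
$$\ell(Y+U-\mu s)\le\mu\,\ell(Y/\mu-s)+(1-\mu)\,\ell\big(U/(1-\mu)\big).$$
Taking expectations and the supremum over $\mathbb E\|U\|^p\le r^p$ gives
$$A\varphi(\theta)\le V_r(P^\theta)\le\varphi(\theta/\mu)+C',$$
where $C'$ does not depend on $\theta$. Thus $\tilde\varphi=\varphi-C'/(A-1)$ satisfies $\tilde\varphi(\mu^{-n}\theta)\ge A^n\tilde\varphi(\theta)$. If $\theta$ is so large that $\tilde\varphi(\theta)>0$, this contradicts $\varphi(\mu^{-n}\theta)=O(\mu^{-np})$. Hence $\inf F'=1$, and Lemma 4 leaves two cases.

*Case 1: (11) holds with $A=1$.* Put $\Delta(z)=tH(z)-\langle\xi,z\rangle-b$. By (4),
$$\ell(y)=\sup_z\{\langle z,y\rangle-\ell^*(z)+\Delta(z)\}.$$
It follows that $\ell^*(z)\le\ell^*(z)-\Delta(z)$, so $\Delta\le0$ on $\operatorname{dom}\ell^*$. This domain is therefore bounded, and the supremum is attained by upper semicontinuity. At a maximizer, both $\langle z,y\rangle-\ell^*(z)\le\ell(y)$ and $\Delta(z)\le0$ must be equalities. If $\ell$ is differentiable at $y$, this says that $\Delta(\nabla\ell(y))=0$. Hence (6) holds with $(\gamma,a,c)=(0,\xi/t,b/t)$.

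*Case 2: (11) holds for a sequence $(t_j,A_j,\xi_j,b_j)$ with $A_j>1$ and $A_j\to1$.* By Lemma 2, $t_j/(1-A_j^{1-q})$ does not depend on $j$. Hence $t_j\to0$.

Let $\ell$ be differentiable at $y$, with gradient $z$. We claim that
$$T_t\ell(y)=\ell(y)+tH(z)+o(t)\qquad(t\downarrow0). \tag{16}$$
The lower bound follows from (4). For the upper bound, let $\epsilon>0$. Differentiability and the growth bound give a constant $C_\epsilon$ with
$$\ell(y+u)\le\ell(y)+(\|z\|_*+\epsilon)\|u\|+C_\epsilon\|u\|^p\quad\text{for all }u.$$
For small $t$, this yields $T_t\ell(y)\le\ell(y)+t'(\|z\|_*+\epsilon)^q/q$, where $\lambda_{t'}=\lambda_t-C_\epsilon$. Since $t'/t\to1$, (16) follows.

On the dense set of such points $y$, we have $0\le b_j\le T_{t_j}\ell(y)\to\ell(y)$. Thus $b_j\to0$, and then $\ell(y+\xi_j)\to\ell(y)$. By coercivity, $(\xi_j)$ is bounded. Each of its limit points is a period of $\ell$ and is therefore $0$.

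Put $\delta_j=t_j+(A_j-1)+\|\xi_j\|+b_j$. Along a subsequence,
$$(t_j,\,A_j-1,\,\xi_j,\,b_j)/\delta_j\to(\vartheta,\gamma,a,c)\ne0,\qquad\vartheta,\gamma,c\ge0.$$
Subtract $\ell(y)$ from (11), divide by $\delta_j$, and use (16). At every point of differentiability, we obtain
$$\vartheta H(\nabla\ell)=\gamma\ell+\langle a,\nabla\ell\rangle+c.$$
If $\vartheta=0$, then $\langle a,\nabla\ell\rangle\le0$ almost everywhere, so $\ell$ is nonincreasing in the direction $a$. This forces $a=0$ and then $\gamma=c=0$, a contradiction. Dividing by $\vartheta$ gives (6). ∎

**Remark 1.** For $m=1$ and the absolute value norm, $\rho_\alpha$ solves (6) with $\gamma=0$ and
$$a_\alpha=\frac{\alpha^q-(1-\alpha)^q}q,\qquad c_\alpha=\frac{(1-\alpha)\alpha^q+\alpha(1-\alpha)^q}q. \tag{17}$$
Minimizing (15) over $s$ is then the program in Theorem 1 of Ref. [6], with multiplier $\lambda_\tau$. Formulas (7) and (8) reduce to the value and intercept correction of Ref. [8].

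Equation (6) also decides when one can fit the slopes under $\ell$ first and robustify afterwards without loss.

**Corollary 1.** Let $\ell$ be convex and $r>0$. If (ii) holds, then $\tilde\beta\mapsto V_r(\hat P_{\tilde\beta})$ and $\tilde\beta\mapsto V_0(\hat P_{\tilde\beta})$ have the same minimizers for every data set. Conversely, suppose that for every data set with $d=1$, each minimizer of the second function minimizes the first. Then (ii) holds.

**Proof.** The first claim holds because (7) is strictly increasing in $v$.

For the converse, fix $N\ge3$. On the space $\mathcal E=\{(e_1,\dots,e_N):\sum_ie_i=0\}$, let $f_0$ and $f_r$ be $V_0$ and $V_r$ evaluated at $N^{-1}\sum_i\delta_{e_i}$. Both functions are finite and convex. Indeed, $J_r$ is the supremum of the jointly convex functions $N^{-1}\sum_i\mathbb E\ell(e_i+U_i-s)$ over perturbations with $N^{-1}\sum_i\mathbb E\|U_i\|^p\le r^p$. Moreover, $f_0$ is coercive and $f_0(0)=0$. By hypothesis, a minimizer of $f_0$ on any line minimizes $f_r$ on that line. In particular, $f_r$ is constant on $\{f_0=0\}$.

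For $v>0$, the set $\{f_0=v\}$ is the boundary of a convex body of dimension at least two. Any two of its points are joined by a Lipschitz curve $x(\theta)$ within it. Since $f_0$ and $f_r$ are locally Lipschitz, for almost every $\theta$,
$$f_0(x+h\dot x)=v+o(h),\qquad f_r(x+h\dot x)=f_r(x)+h\,(f_r\circ x)'+o(h).$$
By convexity, $h=0$ minimizes the first function. It therefore minimizes the second, so $(f_r\circ x)'=0$. Thus $f_r$ is constant on each level set of $f_0$.

Any two empirical distributions can be written with a common $N\ge3$ and centered without changing $V_0$ or $V_r$. Hence (i) holds, and Theorem 1 gives (ii). ∎

## 4 Finite-sample guarantee

The guarantee in Ref. [6] assumes light tails and takes a ball large enough to contain the true distribution. For the scalar check loss, Ref. [8] reaches the parametric order under moment conditions. Theorem 1 gives a vector version by a standard symmetrization argument.

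In model (1), let the errors be i.i.d. with mean zero and $\mathbb E\|\varepsilon_i\|_2^2\le\sigma^2$, where $\sigma>0$. Suppose that the stacked design matrix $\mathbf X$ has full column rank, and let $\hat\beta$ be the OLS estimator. For a new design point $X_0$ with an independent error $\varepsilon_0$ of the same law, put
$$h_0=\operatorname{tr}\big(X_0(\mathbf X^\top\mathbf X)^{-1}X_0^\top\big),\qquad V_{\rm out}(s)=\mathbb E_{\varepsilon_0}\,\ell\big(\varepsilon_0-X_0(\hat\beta-\beta)-s\big).$$
A solution of (6) with $\gamma=0$ has bounded gradients, so it is $M$-Lipschitz for $\|\cdot\|_2$ with some $M$. In this case $\kappa=(qc)^{1/q}>0$.

**Proposition 1.** Suppose that (ii) holds with $\gamma=0$, and that $\ell(u)\ge\mu\|u\|_2$ for some $\mu>0$. Let $\eta\in(0,1)$, $B=(1+M/\mu)\sigma\sqrt{2/\eta}$, and
$$r\ge\frac{2pM}{\kappa\eta}\left(\sigma\sqrt{h_0}+\frac{\sigma(1+\sqrt d)+2\sqrt{2m}\,B}{\sqrt N}\right).$$
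With probability at least $1-\eta$, every $\hat s\in S_r(\hat P_{\hat\beta})$ satisfies $V_{\rm out}(\hat s)\le V_r(\hat P_{\hat\beta})$.

**Proof.** Write $\hat s=s_0+\tau^*a$ with $s_0\in S_0(\hat P_{\hat\beta})$, and let $\hat\varepsilon_i$ be the OLS residuals. Comparing $s_0$ with $0$ gives $\|s_0\|_2\le(1+M/\mu)N^{-1}\sum_i\|\hat\varepsilon_i\|_2$. Since $\sum_i\|\hat\varepsilon_i\|_2^2\le\sum_i\|\varepsilon_i\|_2^2$, Markov's inequality shows that, with probability at least $1-\eta/2$, every such $s_0$ has $\|s_0\|_2\le B$.

By (9), $\ell(\cdot-\tau^*a)\le\ell+c\tau^*=\ell+\kappa r/q$. Put $\Lambda(s)=\mathbb E\ell(\varepsilon_0-s)-N^{-1}\sum_i\ell(\varepsilon_i-s)$. On the event above, (7) gives
$$V_{\rm out}(\hat s)-V_r(\hat P_{\hat\beta})\le Z-\kappa r/p,$$
where
$$Z=M\|X_0(\hat\beta-\beta)\|_2+\frac MN\sum_i\|\hat\varepsilon_i-\varepsilon_i\|_2+|\Lambda(0)|+\sup_{\|s\|_2\le B}[\Lambda(s)-\Lambda(0)].$$
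All four terms are nonnegative. The stacked error has covariance at most $\sigma^2I$, and the hat matrix has trace $d$. The first three terms therefore have expectations at most $M\sigma\sqrt{h_0}$, $M\sigma\sqrt{d/N}$ and $M\sigma/\sqrt N$.

For $M$-Lipschitz functions $\phi_i$ and independent random signs $\zeta_i,\zeta_{ik}$, Maurer's inequality [19] states that
$$\mathbb E\sup_s\sum_i\zeta_i\phi_i(s)\le\sqrt2M\,\mathbb E\sup_s\sum_{i,k}\zeta_{ik}s_k.$$
After symmetrization, it bounds the expectation of the fourth term by $2\sqrt2MB\sqrt{m/N}$. Thus $\mathbb EZ\le\eta\kappa r/(2p)$, and Markov's inequality completes the proof. ∎

For fixed dimensions, if $N^{-1}\mathbf X^\top\mathbf X$ has a nonsingular limit, the required radius is $O(N^{-1/2})$ for every $p$.

## 5 Explicit losses and examples

### 5.1 All solutions of the equation

**Proposition 2.** Fix $\gamma,c\ge0$ and $a\in\mathbb R^m$. A loss satisfying Assumption 1 is a convex solution of (6) if and only if it has the following form.

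(a) If $\gamma=0$, let $\Sigma=\{z:H(z)=\langle a,z\rangle+c\}$. The form is
$$\ell(u)=\sup_{z\in\Sigma}\{\langle z,u\rangle-h(z)\}$$
for some $h:\Sigma\to(-\infty,\infty]$.

(b) If $\gamma>0$, let $\Gamma(z)=\gamma^{-1}[(p-1)H(z)-\langle a,z\rangle\log\|z\|_*+c]$, with $\Gamma(0)=c/\gamma$. The form is
$$\ell(u)=\sup_z\{\langle z,u\rangle-\Gamma(z)-h(z)\}$$
for some $h:\mathbb R^m\to(-\infty,\infty]$ that is positively homogeneous of degree one, with $h(0)=0$.

**Proof.** Suppose that $\ell$ has the stated form. As $\ell(0)$ is finite, $h$ is bounded below on $\Sigma$ or on the unit sphere, respectively. We may replace $h$ by its lower semicontinuous hull. The supremum is then attained, because $\Sigma$ is compact and $\Gamma$ is superlinear. At a point of differentiability, the maximizer is $z=\nabla\ell(u)$. This proves (6) in case (a).

In case (b), stationarity along the ray through $z\ne0$ gives
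$$\gamma[\langle z,u\rangle-h(z)]=pH(z)-\langle a,z\rangle(1+\log\|z\|_*).$$
Subtracting $\gamma\Gamma(z)$ gives (6). If $z=0$, then $\ell(u)=-c/\gamma$, which is again (6).

Conversely, let $\ell$ be a convex solution. It suffices to find a supremum of the stated form that is at most $\ell$ and equals $\ell$ at points of differentiability. In case (a), take $h=\ell^*$.

In case (b), let $A=e^{\gamma\tau}>1$, $t=t(\tau)$ and $h_A(z)=(\ell^*-\Gamma)(Az)/A$. A direct calculation gives
$$\Gamma(Az)-A\Gamma(z)=tH(Az)-A\tau\langle a,z\rangle-cg(\tau).$$
Hence (4) and (9), evaluated at $u-\tau a$, yield
$$\ell(u)=\sup_z\{\langle z,u\rangle-\Gamma(z)-h_A(z)\}.$$
This supremum is attained, since (4) gives $\ell^*-tH\ge(t'-t)H-T_{t'}\ell(0)$ for $t'=t(2\tau)$. Therefore $\Gamma+h_A\ge\ell^*$, with equality at every gradient of $\ell$. The function $h=\liminf_{A\to\infty}h_A$ inherits both properties, is positively homogeneous, and vanishes at $0$. ∎

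### 5.2 Scalar responses

Let $m=1$ and $\|u\|=|u|$. For $\gamma>0$, define $\rho_{\alpha,\gamma}$ parametrically, in terms of its slope $z$, by
$$\gamma u=(p-1)\operatorname{sgn}(z)\big(|z|^{q-1}-|z_0|^{q-1}\big)-a_\alpha\log\frac z{z_0},\qquad\gamma\rho_{\alpha,\gamma}(u)=H(z)-a_\alpha z-c_\alpha. \tag{18}$$
Here $z\ge z_0=\alpha$ gives the branch $u\ge0$, and $z\le z_0=\alpha-1$ gives the branch $u\le0$.

**Corollary 2.** Up to translation and a positive factor, the scalar losses satisfying Assumption 1 and statement (i) are exactly
$$\rho_\alpha,\qquad(|u|-\delta)_+^p,\qquad\rho_{\alpha,\gamma},$$
where $0<\alpha<1$, $\delta\ge0$ and $\gamma>0$.

**Proof.** Assumption 2 holds automatically, so we solve (6). If $c=0$, then $a=0$ and $\gamma>0$ by Lemma 3. Thus $\ell^{1/p}$ has constant absolute slope outside the interval $\{\ell=0\}$, which gives the second family.

If $c>0$, then $\ell'$ never vanishes, so $\ell$ has a single zero. Translate it to the origin. For $v\ge0$, the equation $H(z)-az=\gamma v+c$ has exactly two roots $z_-(v)<0<z_+(v)$. By convexity, $\ell'=z_\pm(\ell)$ on the two half-lines, so
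$$u=\int_0^{\ell(u)}\frac{dv}{z_\pm(v)}.$$
Rescale $\ell$ so that $z_+(0)=\alpha$ and $z_-(0)=\alpha-1$ for some $\alpha\in(0,1)$. Then $(a,c)$ is given by (17). The integral gives $\rho_\alpha$ if $\gamma=0$, and (18) if $\gamma>0$.

Conversely, all three families solve (6) and satisfy Assumption 1. They are convex, since their slopes are nondecreasing. ∎

The losses $\rho_{\alpha,\gamma}$ are strictly convex, have the corner of $\rho_\alpha$ at the origin, and grow like $|u|^p$. They tend to $\rho_\alpha$ as $\gamma\downarrow0$. For $\alpha=1/2$, they are affine functions of $(|u|+b)^p$, which occurs in Ref. [10]. For $\alpha\ne1/2$, they appear to be new. By (8), their intercept correction is logarithmic in the radius and decreases in magnitude as the nominal cost grows.

Remark 1 of Ref. [6] considers the losses $\alpha u_+^k+(1-\alpha)u_-^k$. For $1<k\le p$, these are differentiable at the origin, so they belong to the list only when $k=p$ and $\alpha=1/2$. In all other such cases, Corollary 1 gives a data set on which a nominally optimal slope is not robustly optimal.

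### 5.3 Vector responses

**Example 1.** (Joint upper prediction bounds) Let $\pi_0,\dots,\pi_m>0$ sum to one, and let
$$\ell(u)=\max\{0,u_1,\dots,u_m\}-\sum_{j=1}^m\pi_ju_j.$$
For $m=1$, this is $\rho_{\pi_0}$. If $P$ has a density, the first-order condition shows that each nominal solution satisfies $P(Y_j\le s_j\text{ for all }j)=\pi_0$.

The gradients are $z_0=-(\pi_1,\dots,\pi_m)$ and $z_j=z_0+\mathbf e_j$, where $\mathbf e_j$ is the $j$th coordinate vector. They satisfy $\sum_{j=0}^m\pi_jz_j=0$. Hence (6) holds with $\gamma=0$, $a_j=H(z_j)-H(z_0)$ and $c=\sum_{j=0}^m\pi_jH(z_j)$. For every norm and every $p\in(1,\infty)$,
$$V_r=V_0+\kappa r,\qquad S_r=S_0+r\kappa^{1-q}a,\qquad\kappa^q=\sum_{j=0}^m\pi_j\|z_j\|_*^q.$$

**Example 2.** (Geometric quantiles [13]) Take the Euclidean norm, $m\ge2$, and $\ell(u)=\|u\|_2+\langle\omega,u\rangle$ with $0<\|\omega\|_2<1$. The gradients fill the sphere
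$$\|z\|_2^2=2\langle\omega,z\rangle+1-\|\omega\|_2^2.$$
For $p=2$, this is (6), and so
$$V_r=V_0+r\sqrt{1-\|\omega\|_2^2},\qquad S_r=S_0+\frac{r\,\omega}{\sqrt{1-\|\omega\|_2^2}}.$$
For $p\ne2$, statement (i) fails. Indeed, bounded gradients force $\gamma=0$ in (6). Averaging (6) over $z$ and its reflection in the line $\mathbb R\omega$ would then make $x^{q/2}$ an affine function of $x=\|z\|_2^2$ on a nondegenerate interval. This requires $q=2$.

Proposition 1 applies to Example 1, and to Example 2 with $p=2$.

**Example 3.** (Assumption 2 cannot be dropped) On $\mathbb R^2$ with the norm $|u_1|+|u_2|$, let $\ell(u)=|u_1|+\log(1+|u_2|)$. This loss is 1-Lipschitz. Moving $Y_1$ a distance $r$ away from $s_1$ raises it by exactly $r$. Thus $V_r=V_0+r$, although $\ell$ is not convex.

## 6 Conclusions

Under Assumptions 1 and 2, the optimal robust cost is determined by the optimal nominal cost exactly when the loss is a convex solution of (6). For such a loss, one nominal optimization solves the robust problem at all radii. The known formulas for the check loss and the square loss are instances of this result, which also covers multivariate quantiles and the asymmetric family (18).

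The analysis assumes $1<p<\infty$ and places no constraint on the support of the perturbed distribution. We have not treated support constraints, noncoercive losses, or nonconvex losses under nonsmooth norms.
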